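# Proximity Algorithms for Image Models: Pixelwise Convergence Rates Independent of the Image Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Micchelli, Shen and Xu proved that their fixed point algorithm converges to the solution of the total variation denoising model. We show that on two-dimensional images the convergence is uniform over pixels, data and image sizes, provided that the parameters keep a fixed margin inside a range containing theirs. For the isotropic model with weight $\mu$, the largest pixel error after $n$ iterations is $O(\mu(\log n)^{-3/2})$. For any sum of convex $\mu$-Lipschitz functions of the pixel gradients, it is $O(\mu(\log n)^{-1/2})$. In the worst case over image sizes, both rates are optimal among all algorithms that move information a bounded distance per iteration. For the anisotropic model the error is $O(\mu(\log n/n)^{1/3})$. An accelerated variation, with $n$ chosen in advance, reduces it to $O(\mu(\log n)^{3/2}/n)$, which is optimal in the same class up to a factor $\sqrt{\log n}$.

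## 1 Introduction

A denoised image is often thresholded or measured pixel by pixel. It is therefore natural to ask how many iterations of a denoising algorithm make every pixel accurate, and whether this number must grow with the image. We study this question for the model

$$u^*:=\operatorname{prox}_{\varphi\circ B}x=\operatorname{argmin}\Big\{\tfrac12\|u-x\|_2^2+\varphi(Bu):u\in\mathbb R^{N^2}\Big\},\tag{1}$$

where $x$ is a noisy $N\times N$ image, $B$ is the first order difference operator and $\varphi$ is convex. The anisotropic and isotropic Rudin-Osher-Fatemi (ROF) models [17] are the principal examples.

Micchelli, Shen and Xu [15] expressed $u^*$ through the fixed points of the operator

$$Hv:=(I-\operatorname{prox}_{\varphi/\lambda})\big(Bx+(I-\lambda BB^t)v\big).$$

Their algorithm, called FP²O, is

$$v^0=0,\qquad v^{n+1}=\kappa v^n+(1-\kappa)Hv^n,\qquad u^n=x-\lambda B^tv^n.\tag{2}$$

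They proved that $u^n\to u^*$ when $0<\kappa<1$ and $0<\lambda\|B\|^2\le2$ [15, Theorem 3.1, Corollary 3.8, Propositions 4.4 and 4.7]. They gave no rate.

Much more is now known in the Euclidean norm. The iteration (2) is forward-backward splitting on the dual problem [7], and it converges for a wider range of parameters [5, 18]. The dual values converge at the rate $o(1/n)$ [18], and for $\kappa=0$ and $\lambda\|B\|^2<1$ the trajectory has finite length [2]. Accelerated dual and primal-dual methods [1, 4, 11] give $\|u^n-u^*\|_2=O(R/n)$, where $R$ is the norm of a dual solution. Optimal methods for general composite problems are discussed in [20]. In the ROF model, however, $R$ can be of order $\mu N$. These estimates control the average pixel, but at a given pixel they improve on the trivial bound $O(\mu)$ only after about $N$ iterations. The grid-independent rate of [10] concerns the objective value and uses a global Laplace solver. The extent to which the ROF solution itself acts as a local filter was studied in [13]. We know of no earlier pixelwise rate for these iterations that is independent of $N$.

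We prove such rates, together with lower bounds for every algorithm whose output at a pixel depends only on the data within distance $O(n)$. The table gives the orders of $\|u^n-u^*\|_\infty/\mu$, in the worst case over $N$ and $x$. The algorithm (2) is run under condition (6) below.

| Model | Upper bound | Lower bound |
|---|---|---|
| Sums of convex $\mu$-Lipschitz functions of the pixel gradients | $(\log n)^{-1/2}$, by FP²O | $(\log n)^{-1/2}$ |
| Isotropic total variation | $(\log n)^{-3/2}$, by FP²O | $(\log n)^{-3/2}$ |
| Anisotropic total variation | $(\log n/n)^{1/3}$, by FP²O; $(\log n)^{3/2}/n$, accelerated | $\log n/n$ |

Thus the two ROF models, which have the same Euclidean guarantees, differ sharply. To guarantee accuracy $\varepsilon\mu$ at every pixel of an arbitrarily large image, $O(\varepsilon^{-1}\log^{3/2}(1/\varepsilon))$ local iterations suffice for the anisotropic model. For the isotropic model, $\exp(\Theta(\varepsilon^{-2/3}))$ are necessary and sufficient.

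Several of our tools are borrowed. Exponential weights come from heat kernel estimates [8], and energy inequalities on nested domains from Saint-Venant's principle [19]. The anisotropic argument is region growing [12], which has also been used to localize graph densities [6]. The accelerated variation combines smoothing [16] with a primal-dual iteration [4], analyzed in the metric of [9]. The main new steps are a planar energy inequality for the isotropic model (Lemma 4.3) and a construction showing that the resulting rate is sharp.

Section 2 describes the models in terms of flows. Section 3 proves the general rate, and Section 4 treats the two total variations. The accelerated variation is in Section 5 and the lower bounds are in Section 6. Section 7 records what remains open.

## 2 Image Models and Flows

In this section we fix notation and describe the difference of two solutions as a flow on the pixel grid.

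Let $\Omega:=\{1,\dots,N\}^2$ with $N\ge2$. We write $e_1,e_2$ for the coordinate vectors and $|p|$ for the maximum norm of $p\in\mathbb Z^2$. The *cell* $p$ consists of the two edges joining $p$ to $p-e_1$ and to $p-e_2$. These three points are its pixels. For $w:\mathbb Z^2\to\mathbb R$ we put

$$(\nabla w)_p:=(w_p-w_{p-e_1},\,w_p-w_{p-e_2}).$$

A *flow* $f$ carries the amount $f_{p,i}$ from $p-e_i$ to $p$, and $(\operatorname{div}f)_p$ is its net outflow at $p$. For $p\in\Omega$, the vector $(Bu)_p$ is $(\nabla u)_p$ with a zero for each edge that leaves $\Omega$. This is the matrix of [15], and $4\le\|B\|^2<8$ by [15, Lemma 4.2]. We regard $y\in(\mathbb R^2)^\Omega$ as a flow by keeping only its entries on edges inside $\Omega$. Then $B^ty=-\operatorname{div}y$.

**Definition 2.1** *The function $\varphi$ is admissible if $\varphi(z)=\sum_{p\in\Omega}\varphi_p(z_p)$, where each $\varphi_p:\mathbb R^2\to\mathbb R$ is convex and has all its subgradients in $[-\mu,\mu]^2$. It is edgewise if, in addition, each $\varphi_p$ is a sum of convex functions of the two separate coordinates.*

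The isotropic total variation, $\varphi_p=\mu\|\cdot\|_2$, is admissible. The anisotropic total variation, $\varphi_p=\mu\|\cdot\|_1$, is edgewise.

By [15, Section 3.1], the solution of (1) is characterized by the existence of $y^*$ such that

$$u^*=x-B^ty^*,\qquad y^*\in\partial\varphi(Bu^*).\tag{3}$$

We fix such a $y^*$. For admissible $\varphi$ we have $\|y^*\|_\infty\le\mu$.

**Definition 2.2** *A function $w$ and a flow $f$ with $\|f\|_\infty\le2$ form a monotone pair of radius $r$ if*

$$w_p=(\operatorname{div}f)_p\quad\text{and}\quad\langle f_p,(\nabla w)_p\rangle\ge0,\qquad|p|\le r.\tag{4}$$

*The pair is dissipative if, moreover,*

$$\sum_{i=1}^2f_{p,i}^2\,|(\nabla w)_{p,i}|\le2\langle f_p,(\nabla w)_p\rangle,\qquad|p|\le r.\tag{5}$$

**Lemma 2.3** *Let $\varphi$ be admissible and $o\in\Omega$. Suppose that $u=x-B^ty$, $\|y\|_\infty\le\mu$, and $y_p\in\partial\varphi_p((Bu)_p)$ for all $p\in\Omega$ with $|p-o|\le r$. Then $w:=(u-u^*)/\mu$ and $f:=(y-y^*)/\mu$, extended by zero and with the origin moved to $o$, form a monotone pair of radius $r$. For the isotropic total variation the pair is dissipative.*

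Proof: Condition (4) follows from (3) and the monotonicity of $\partial\varphi_p$. If $b$ is a subgradient of $\mu\|\cdot\|_2$ at $z$ and $\|b'\|_2\le\mu$, then

$$\langle b-b',z\rangle=\frac{\|z\|_2}{\mu}\big(\mu^2-\langle b,b'\rangle\big)\ge\frac{\|z\|_2}{2\mu}\|b-b'\|_2^2.$$

Suppose that $b'$ is a subgradient at $z'$. Adding the symmetric inequality gives

$$\langle b-b',z-z'\rangle\ge\frac1{2\mu}\|b-b'\|_2^2\,\|z-z'\|_2,$$

which implies (5). $\square$

## 3 Pixelwise Convergence of the Fixed Point Algorithm

In this section $\varphi$ is any admissible function. We assume that, for some $\sigma\in(0,1)$,

$$0\le\kappa\le1-\sigma,\qquad\lambda\ge\sigma,\qquad\lambda\|B\|^2\le2(1+\kappa)-\sigma.\tag{6}$$

Every parameter choice allowed in [15] satisfies (6) for some $\sigma$. The choice $\lambda=2/\|B\|^2$ made there satisfies it for all $N$ with $\sigma=\min\{1/4,2\kappa,1-\kappa\}$.

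A margin is needed when $\kappa=0$. For either total variation, let $\lambda=2/\|B\|^2$ and let $x$ be a sufficiently small top eigenvector of $B^tB$. Then (2) gives $u^n=(-1)^nx$.

The letters $C,c$ denote positive constants that depend at most on $\sigma$. Since $\lambda Hv$ is a subgradient of $\varphi$, we always have $\|u^n-u^*\|_\infty\le8\mu$. It therefore suffices to prove each rate for large $n$.

### 3.1 A Local Estimate for the Residual

We first show that the iterate nearly satisfies (3) around every pixel.

**Lemma 3.1** *If (6) holds and $n\ge2$, then $y:=\lambda Hv^n$ and $\tilde u:=x-B^ty$ satisfy $y\in\partial\varphi(B\tilde u+\zeta)$ for a vector $\zeta$ such that, at every $o\in\Omega$,*

$$\sum_{|p-o|\le\sqrt n}\|\zeta_p\|_2^2\le\frac{C\mu^2}{n},\qquad|u^n_o-\tilde u_o|\le\frac{C\mu}{\sqrt n}.$$

Proof: Put $t:=1-\kappa$, $y^k:=\lambda v^k$, $z^k:=\lambda Hv^k$ and $\delta^k:=z^k-y^k$. Then

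$$y^{k+1}=y^k+t\delta^k,\qquad z^k\in\partial\varphi(Bu^k-\delta^k/\lambda).\tag{7}$$

All entries of $y^k$ and $z^k$ lie in $[-\mu,\mu]$. We have $\tilde u=u^n-B^t\delta^n$, so we take $\zeta:=BB^t\delta^n-\delta^n/\lambda$.

Let $\alpha:=n^{-1/2}$ and $\omega_p:=\exp(-\alpha|p-o|)$. Within this proof, norms and inner products of images and flows are weighted by $\omega$, while $\|B\|$ keeps its meaning. It suffices to prove $\|\delta^n\|^2\le C\mu^2/n$ for large $n$.

Conjugation by $\operatorname{diag}(\sqrt\omega)$ changes each nonzero entry of $B$ or $B^t$ by $O(\alpha)$. Each row and column has at most four such entries. Hence both operators have weighted norm at most $\|B\|+C\alpha$, and

$$|\langle Ba,b\rangle-\langle a,B^tb\rangle|\le C\alpha\|a\|\|b\|.\tag{8}$$

By (6), we may assume that $t\lambda(\|B\|+C\alpha)^2$ and $\lambda(\|B\|+C\alpha)^2/(1+\kappa)$ are both at most $2-c$.

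Set $d^k:=y^k-y^*$, $w^k:=u^k-u^*=-B^td^k$ and $\xi^k:=Bw^k-\delta^k/\lambda$. With $\varphi_p^*$ the convex conjugate, define

$$h_p(b):=\varphi_p^*(b)-\varphi_p^*(y^*_p)-(Bu^*)_p\cdot(b-y_p^*).$$

By (3) and (7), $h_p\ge0$, $h_p(y^*_p)=0$ and $\xi_p^k\in\partial h_p(z_p^k)$. To remove all dependence on $x$, we replace $h_p$ by

$$g_p(b):=\max\Big\{0,\ \max_{0\le k\le n}\big[h_p(z_p^k)+\xi_p^k\cdot(b-z_p^k)\big]\Big\}.$$

This convex minorant has the same three properties. It is $C\mu$-Lipschitz because $\|\xi^k\|_\infty\le C\mu$. Write $g(y):=\sum_p\omega_pg_p(y_p)$ and

$$A_k:=\|d^k\|^2,\qquad G_k:=\tfrac12\|w^k\|^2+g(y^k),\qquad Z_k:=\|\delta^k\|^2.$$

Since $\sum_p\omega_p\le Cn$, these quantities are all at most $C\mu^2n$. We claim that, for $k\le n$,

$$G_{k+1}-G_k\le-cZ_k+C\alpha^2G_k,\tag{9}$$

$$A_{k+1}-A_k\le-c\big(\|w^k\|^2+g(z^k)\big)+CZ_k+C\alpha^2A_k,\tag{10}$$

$$Z_{k+1}\le(1+C\alpha^2)Z_k.\tag{11}$$

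In verifying these inequalities we omit the superscript $k$.

Convexity gives

$$g(y^{k+1})-g(y)\le t\big(g(z)-g(y)\big)\le t\langle\xi,\delta\rangle=t\langle Bw,\delta\rangle-tZ_k/\lambda.$$

The increment of $\frac12\|w\|^2$ is $-t\langle w,B^t\delta\rangle+\frac{t^2}2\|B^t\delta\|^2$. By (8), the sum of the two increments is at most $-cZ_k+C\alpha\|w\|\sqrt{Z_k}$. Young's inequality yields (9).

Next, using $g(z)\le\langle\xi,z-y^*\rangle$ and (8), we obtain

$$\begin{aligned}A_{k+1}-A_k&\le2t\langle z-y^*,\delta\rangle\le2t\lambda\big(\langle d+\delta,Bw\rangle-g(z)\big)\\&\le2t\lambda\Big(-\|w\|^2-g(z)+C\|w\|\big(\alpha\sqrt{A_k}+\sqrt{Z_k}\big)\Big),\end{aligned}$$

and (10) follows.

For (11), put $a:=\delta-\lambda BB^t\delta$ and $b:=(z^{k+1}-z)/t$. The map $I-\operatorname{prox}_{\varphi/\lambda}$ is firmly nonexpansive in each cell, so $\|b\|^2+\|a-b\|^2\le\|a\|^2$. Since $\delta^{k+1}=\kappa\delta+tb$,

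$$\begin{aligned}Z_{k+1}&\le\kappa Z_k+t\|a\|^2-t\big(\|a-b\|^2+\kappa\|b-\delta\|^2\big)\\&\le\kappa Z_k+t\|a\|^2-\frac{t\kappa}{1+\kappa}\|a-\delta\|^2\\&=Z_k-2t\lambda\langle\delta,BB^t\delta\rangle+\frac{t\lambda^2}{1+\kappa}\|BB^t\delta\|^2.\end{aligned}$$

The last expression is at most $Z_k-c\|B^t\delta\|^2+C\alpha\sqrt{Z_k}\|B^t\delta\|$, which proves (11).

We now sum over $0\le k\le n$. Inequality (9) gives $\sum Z_k\le C\mu^2n$. Then (10), together with $g(y^{k+1})\le\kappa g(y^k)+tg(z^k)$, gives $\sum G_k\le C\mu^2n$. Hence $G_j\le C\mu^2$ for some $j\le n/2$. Summing (9) from $j$ to $n$ shows that $\sum_{k=j}^nZ_k\le C\mu^2$. One of these terms is at most $C\mu^2/n$, and (11) carries this bound to $Z_n$. $\square$

On a smaller window the residual can be removed altogether.

**Lemma 3.2** *If (6) holds, $n\ge2$ and $o\in\Omega$, then there is a monotone pair $(w,f)$ of radius $\lfloor n^{1/4}\rfloor$ such that*

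$$|u^n_o-u^*_o|\le\mu|w_0|+C\mu n^{-1/8}.$$

*For the isotropic total variation the pair is dissipative.*

Proof: Take $y,\tilde u,\zeta$ from Lemma 3.1 and let $W:=\{p\in\Omega:|p-o|\le n^{1/4}\}$. Apply (3) to the regularizer $\sum_{p\in W}\varphi_p$ and the image $x-B^t(1_{\Omega\setminus W}\,y)$. This produces $\hat u=x-B^t\hat y$, where $\hat y=y$ outside $W$ and $\hat y_p\in\partial\varphi_p((B\hat u)_p)$ on $W$. By monotonicity and the Cauchy-Schwarz inequality,

$$\|\hat u-\tilde u\|_2^2=-\langle\hat y-y,B(\hat u-\tilde u)\rangle\le2\mu\sum_{p\in W}\|\zeta_p\|_1\le C\mu^2n^{-1/4}.$$

Now apply Lemma 2.3 to $(\hat u,\hat y)$. $\square$

### 3.2 Growth of the Energy

It remains to bound the central value of a monotone pair of radius $r$. For an integer $1\le\rho\le r$, let $\Lambda_\rho$ be the set of cells $p\in(-\rho,\rho]^2$. Define the sets of pixels $I_\rho:=\{q:|q|<\rho\}$ and $S_\rho:=\{q:|q|=\rho\}$. The edges of $\Lambda_\rho$ have their ends in $I_\rho\cup S_\rho$, and they include every edge that meets $I_\rho$.

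The energy

$$E(\rho):=\sum_{p\in\Lambda_\rho}\langle f_p,(\nabla w)_p\rangle+\sum_{q\in I_\rho}w_q^2$$

is nondecreasing. Summation by parts gives

$$E(\rho)=\sum_{q\in S_\rho}w_q\cdot(\text{net inflow at }q\text{ along the edges of }\Lambda_\rho)\le8\sum_{q\in S_\rho}|w_q|.\tag{12}$$

Put $K:=\lfloor\log_2r\rfloor$, $E_k:=E(2^k)$ and $E_{-1}:=0$. Then $w_0^2\le E_0$. Also $E_K\le C2^K$, because $|w_q|\le8$. For each $1\le k\le K$, averaging provides a radius $\rho$ with

$$2^{k-1}\le\rho<2^k,\qquad\sum_{q\in S_\rho}w_q^2\le2^{1-k}(E_k-E_{k-1}).\tag{13}$$

**Lemma 3.3** *If $K\ge1$, $\beta>0$, and $\sum_{k=0}^{m-1}E_k^{1+\beta}\le C_0E_m$ for $1\le m\le K$, then $E_0\le C_1K^{-1/\beta}$, where $C_1$ depends only on $C_0$ and $\beta$.*

Proof: For $0\le k<m\le K$ we have $(m-k)E_k^{1+\beta}\le C_0E_m$. Once $E_k^\beta\ge4C_0$, the sequence therefore grows by a factor of at least four at each step. Since $E_K\le C2^K$, it follows that $E_{\lfloor K/2\rfloor}\le A$ for a constant $A$ depending only on $C_0$ and $\beta$.

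Assume $E_0>0$, and define $k_0:=0$ and $k_{l+1}:=k_l+\lceil2C_0(2^lE_0)^{-\beta}\rceil$. By induction, $E_{k_l}\ge2^lE_0$ whenever $k_l\le K$. For the first $l$ with $2^lE_0>A$ we conclude that

$$K/2<k_l\le(2C_0+A^\beta)\sum_{i\ge0}(2^iE_0)^{-\beta}.$$

This proves the lemma. $\square$

**Theorem 3.4** *If $\varphi$ is admissible and (6) holds, then for all $N$, $x$ and $n\ge2$,*

$$\|u^n-u^*\|_\infty\le C\mu(\log n)^{-1/2}.$$

Proof: For a monotone pair, (12), (13) and the Cauchy-Schwarz inequality give $E_{k-1}^2\le C(E_k-E_{k-1})$. Lemma 3.3 with $\beta=1$ yields $|w_0|\le CK^{-1/2}$. The result follows from Lemma 3.2. $\square$

## 4 Pixelwise Convergence for TV Denoising

Each of the two total variations has additional structure that improves Theorem 3.4.

### 4.1 Anisotropic Total Variation Denoising

For an edgewise function, monotonicity holds on each edge separately. This allows us to follow the error along a path.

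**Lemma 4.1** *Let $\varphi$ be edgewise, $u=x-B^ty$ and $y\in\partial\varphi(Bu+\zeta)$. If $o\in\Omega$ and $\ell\ge2$ is an integer, then*

$$|u_o-u^*_o|\le C\mu\frac{\log\ell}{\ell}+\max_\Gamma\sum_{\text{edges of }\Gamma}|\zeta|,$$

*where $\Gamma$ ranges over the simple paths in $\Omega$ that start at $o$ and have at most $\ell$ edges.*

Proof: Put $w:=u-u^*$ and $f:=y-y^*$, so that $w=\operatorname{div}f$. On each edge, $f\cdot(Bw+\zeta)\ge0$. Hence a step in the direction of a nonzero flow decreases $w$ by at most the value of $|\zeta|$ on that edge.

Let $V_j$ be the set of pixels reachable from $o$ in at most $j$ such steps, and let $m:=\min_{V_\ell}w$. Then $w_o$ exceeds $m$ by at most the stated path sum.

Suppose that $m>0$. All flow leaving $V_j$ enters $V_{j+1}\setminus V_j$, and each pixel receives at most $8\mu$. Therefore

$$m\,\#V_j\le\sum_{q\in V_j}w_q\le8\mu(\#V_{j+1}-\#V_j),\qquad j<\ell.$$

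It follows that $(1+m/(8\mu))^\ell\le(2\ell+1)^2$, so $m\le C\mu\log\ell/\ell$. The same argument applies to $-w$ and $-f$. $\square$

**Theorem 4.2** *If $\varphi$ is edgewise and (6) holds, then for all $N$, $x$ and $n\ge2$,*

$$\|u^n-u^*\|_\infty\le C\mu(\log n/n)^{1/3}.$$

Proof: Choose $\ell:=\lceil(n\log^2n)^{1/3}\rceil$, which is at most $\sqrt n$ for large $n$. Apply Lemma 4.1 to $\tilde u,y,\zeta$ from Lemma 3.1. By the Cauchy-Schwarz inequality, every path sum is at most $C\mu\sqrt{\ell/n}$. $\square$

### 4.2 Isotropic Total Variation Denoising

The preceding argument fails here, because one of the two terms of $\langle f_p,(\nabla w)_p\rangle$ may be negative. We use (5) and planarity instead. The flow is split into disjoint curves, and each curve is weighted by the amount of flow that separates it from the origin.

**Lemma 4.3** *If $(w,f)$ is a dissipative pair, $1\le k\le K$ and*

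$$D_k:=\sum_{j=0}^k2^{-(k-j)/4}(E_j-E_{j-1}),$$

*then $E_{k-1}\le CD_k^{3/4}$ for an absolute constant $C$.*

Proof: Write $D:=D_k$. We may assume $D>0$. Choose $\rho$ as in (13), and for $0\le j\le k$ put

$$\rho_j:=\min\{2^j,\rho\},\qquad F_j:=2^{(k-j)/4}D^{1/4},\qquad c_j:=\begin{cases}1/F_j,&F_j\le1,\\0,&F_j>1.\end{cases}$$

The sequence $c_j$ is nondecreasing.

*Step 1. Splitting the flow.* Fix $\varepsilon>0$, and obtain $f'$ by rounding the entries of $f$ toward zero to multiples of $\varepsilon$. Constants in $O(\varepsilon)$ may depend on everything except $\varepsilon$.

Replace each edge of $\Lambda_\rho$ by $|f'|/\varepsilon$ close parallel segments, oriented with the flow and ending on small circles around its two pixels. At a pixel $q\in I_\rho$, join inside the circle an incoming and an outgoing segment that are cyclically adjacent among those not yet joined. Repeat as long as possible. These connections can be drawn without crossings, and they leave $|(\operatorname{div}f')_q|/\varepsilon$ *inner ends*. At a pixel of $S_\rho$, prolong all segments outward, without crossings, to the boundary of the square $[-\rho-1,\rho+1]^2$. These are the *outer ends* at that pixel.

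We obtain finitely many disjoint simple oriented curves, which we call *strands*. A strand with two outer ends is a *crosscut*. It divides the square into two components. The *level* $j(\gamma)$ of a crosscut $\gamma$ is the least $j$ for which it uses an edge of $\Lambda_{\rho_j}$. By (12),

$$E(\rho)=\varepsilon\sum_{\text{outer ends}}\pm w_q+O(\varepsilon),\tag{14}$$

where $q$ is the pixel of the end. The sign is positive at a terminal end and negative at an initial end.

*Step 2. The weights.* Let $m_p:=p-(\frac12,\frac12)$ be the center of the unit square bordered by both edges of the cell $p$. If $X$ is a strand or one of these centers, define

$$\theta(X):=\min\Big\{1,\ \varepsilon\sum_\gamma c_{j(\gamma)}\Big\},$$

where the sum is over the crosscuts $\gamma\ne X$ that separate $X$ from $m_0$.

Suppose that a strand $\gamma$ uses the $i$-th edge of a cell $p\in\Lambda_{\rho_j}$. We claim that

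$$\theta(m_p)\le c_j,\qquad\theta(\gamma)\le c_j,\qquad|\theta(\gamma)-\theta(m_p)|\le c_j|f'_{p,i}|.\tag{15}$$

Both $m_p$ and $\gamma$ can be reached from $m_0$ by crossing only segments of $\Lambda_{\rho_j}$. Every separating crosscut thus has level at most $j$. If $c_j=0$, both weights vanish. Otherwise they are at most $1\le c_j$. Finally, $\gamma$ can be reached from $m_p$ by meeting only segments of the given edge. There are $|f'_{p,i}|/\varepsilon$ of these, and crosscuts containing them have level at most $j$. This proves (15).

*Step 3. The weighted part of (14).* Multiply the increment of $w$ along each segment by $\varepsilon\theta(\gamma)$, where $\gamma$ is its strand, and sum over all segments. The sum telescopes along the strands to

$$\varepsilon\sum_{\text{all ends}}\pm\theta(\gamma)w_q.$$

By (15) and (5), the segments of a cell $p\in\Lambda_{\rho_j}$ contribute at most

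$$\theta(m_p)\langle f'_p,(\nabla w)_p\rangle+c_j\sum_i(f'_{p,i})^2|(\nabla w)_{p,i}|\le3c_j\langle f_p,(\nabla w)_p\rangle+O(\varepsilon).$$

The inner ends at $q\in I_{\rho_j}$ contribute at most $c_jw_q^2+O(\varepsilon)$ in absolute value. Using the least possible $j$ for each cell and pixel, we get

$$\varepsilon\sum_{\text{outer ends}}\pm\theta(\gamma)w_q\le3\sum_{j=0}^kc_j(E_j-E_{j-1})+O(\varepsilon)\le3D^{3/4}+O(\varepsilon).\tag{16}$$

It remains to bound $\varepsilon\sum|w_q|$ over the outer ends of strands with $\theta<1$.

*Step 4. Crosscuts with small weight.* Let $\mathcal C_j$ be the set of crosscuts of level $j$ with $\theta<1$. We show that any one edge carries at most $2F_j/\varepsilon+2$ of their segments.

A short transversal to the edge crosses all its segments from left to right. It therefore meets each crosscut at most once. Among the members of $\mathcal C_j$ that it meets, consider those having $m_0$ on their left. The last of these is separated from $m_0$ by all the others. If $F_j\le1$, the condition $\theta<1$ limits their number to $F_j/\varepsilon+1$. The same holds for those having $m_0$ on their right. If $F_j>1$, the assertion follows from $|f'|\le2$.

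Every crosscut of level $j$ visits $S_{\rho_j}$, and only $O(2^j)$ edges meet that set. Let $\ell_j(q)$ be $\varepsilon$ times the number of outer ends of members of $\mathcal C_j$ at $q$. Then

$$\max_q\ell_j(q)\le CF_j+O(\varepsilon),\qquad\sum_q\ell_j(q)\le C2^jF_j+O(\varepsilon).$$

By (13), $\sum_{S_\rho}w_q^2\le2^{1-k}D$. The Cauchy-Schwarz inequality now gives

$$\sum_{j=0}^k\sum_{q\in S_\rho}|w_q|\ell_j(q)\le C\sqrt D\sum_{j=0}^k2^{-(k-j)/2}F_j+O(\varepsilon)\le CD^{3/4}+O(\varepsilon).\tag{17}$$

*Step 5. The other outer ends.* Let $\ell(q)\le8$ be $\varepsilon$ times the number of outer ends at $q$ that do not belong to crosscuts. Each corresponding strand has an inner end. Hence

$$\sum_q\ell(q)\le\sum_{q\in I_\rho}|w_q|+O(\varepsilon)\le C\sum_{j=0}^k2^j\sqrt{E_j-E_{j-1}}+O(\varepsilon)\le C2^k\sqrt D+O(\varepsilon).$$

Consequently,

$$\sum_{q\in S_\rho}|w_q|\ell(q)\le C(2^{-k}D)^{1/2}\big(2^k\sqrt D\big)^{1/2}+O(\varepsilon)=CD^{3/4}+O(\varepsilon).\tag{18}$$

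Combine (14), (16), (17) and (18), and let $\varepsilon\to0$. Since $E_{k-1}\le E(\rho)$, the lemma follows. $\square$

**Theorem 4.4** *If $\varphi_p=\mu\|\cdot\|_2$ for all $p$ and (6) holds, then for all $N$, $x$ and $n\ge2$,*

$$\|u^n-u^*\|_\infty\le C\mu(\log n)^{-3/2}.$$

Proof: For a dissipative pair, Lemma 4.3 gives

$$\sum_{k=0}^{m-1}E_k^{4/3}\le C\sum_{k=1}^mD_k\le CE_m.$$

Lemma 3.3 with $\beta=1/3$ yields $w_0^2\le CK^{-3}$. The result follows from Lemma 3.2. $\square$

## 5 An Accelerated Variation

For edgewise functions we can do much better than Theorem 4.2. The following primal-dual iteration uses one application each of $B$, $B^t$ and the proximity operator per step, as does (2).

---

**Accelerated Proximity Algorithm**

**Given:** image $x$ and $n\ge2$; $\ \tau:=\min\{1,8\log n/n\}$, $\ \lambda:=1/(32\tau(1+\tau))$

**Initialization:** $u^0=x$, $v^0=0$

**For** $k=0,\dots,n-1$

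$$u^{k+1}\leftarrow\frac{u^k+\tau(x-\lambda B^tv^k)}{1+\tau},\qquad v^{k+1}\leftarrow(I-\operatorname{prox}_{\varphi/\lambda})\Big(\frac{v^k}{1+\tau}+B(2u^{k+1}-u^k)\Big)$$

**End**

---

**Theorem 5.1** *If $\varphi$ is edgewise, then for all $N$, $x$ and $n\ge2$ the output of this algorithm satisfies*

$$\|u^n-u^*\|_\infty\le C\mu\frac{(\log n)^{3/2}}{n},$$

*where $C$ is an absolute constant.*

Proof: With $y^k:=\lambda v^k$, the iteration reads

$$\begin{aligned}(u^k-u^{k+1})/\tau&=u^{k+1}-x+B^ty^k,\\32\tau(y^k-y^{k+1})+B(2u^{k+1}-u^k)-32\tau^2y^{k+1}&\in\partial\varphi^*(y^{k+1}).\end{aligned}\tag{19}$$

Again $\|y^k\|_\infty\le\mu$ and $\|u^k-u^*\|_\infty\le8\mu$, so we may assume that $n$ is large. Put $\tilde u:=x-B^ty^n$. Then $y^n\in\partial\varphi(B\tilde u+\zeta)$, where

$$\zeta:=32\tau(y^{n-1}-y^n)+B(2u^n-u^{n-1}-\tilde u)-32\tau^2y^n.$$

Fix a pixel $o$. We claim that the entries of $\zeta$ and $u^n-\tilde u$ within distance $n$ of $o$ are at most $C\mu\tau^2$ in absolute value.

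Information travels at most distance two per step. In proving the claim, we may therefore replace $\varphi_p$ by zero for $|p-o|>4n$. For this modified function, let $\bar y$ minimize

$$\tfrac12\|x-B^ty\|_2^2+\varphi^*(y)+16\tau^2\|y\|_2^2,$$

and put $\bar u:=x-B^t\bar y$. The pair $(\bar u,\bar y)$ is stationary for (19). Moreover $\|\bar y\|_2\le C\mu n$, because $\bar y$ is supported on $O(n^2)$ cells.

Consider the quadratic form

$$\|(a,b)\|_M^2:=\|a\|_2^2/\tau-2\langle Ba,b\rangle+32\tau\|b\|_2^2.$$

Since $\|B\|^2<8$, it lies between $\frac12$ and $\frac32$ times $\|a\|_2^2/\tau+32\tau\|b\|_2^2$. Let $X^k:=(u^k-\bar u,y^k-\bar y)$. Subtracting the stationary relations from (19) and using the monotonicity of $\partial\varphi^*$, we find

$$\langle X^k-X^{k+1},X^{k+1}\rangle_M\ge\|u^{k+1}-\bar u\|_2^2+32\tau^2\|y^{k+1}-\bar y\|_2^2\ge\tfrac{2\tau}3\|X^{k+1}\|_M^2.$$

Hence $\|X^{k+1}\|_M\le(1+2\tau/3)^{-1}\|X^k\|_M\le\exp(-\tau/2)\|X^k\|_M$. For $k=n-1$ and $k=n$ this gives

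$$\|u^k-\bar u\|_2+\|y^k-\bar y\|_2\le C\tau^{-1}n^{-4}\|\bar y\|_2\le C\mu n^{-2},$$

which proves the claim.

We return to the original $\varphi$ and apply Lemma 4.1. For $2\le\ell\le n$ it gives

$$|u^n_o-u^*_o|\le C\mu\Big(\frac{\log\ell}\ell+\ell\tau^2\Big).$$

The choice $\ell:=\lceil n/\sqrt{\log n}\rceil$ completes the proof. $\square$

## 6 Lower Bounds for Local Algorithms

We say that an algorithm has *radius* $r$ if its output at each pixel $p$ depends on $x$ only through the values $x_q$ with $|q-p|\le r$. It may depend arbitrarily on $p$, $N$ and $\varphi$.

With step sizes fixed in advance, $n$ iterations of (2), of the algorithm in Section 5, or of the explicit methods in [1, 3, 4] have radius $O(n)$. Methods that use sequential Gauss-Seidel sweeps, Fourier transforms or global line searches are not covered.

**Theorem 6.1** *There are absolute constants $C,c>0$ with the following property. If $r\ge2$ is an integer and $N\ge Cr$, then every algorithm of radius $r$ has, on some image with $\|x\|_\infty\le5\mu$, a pixel error of at least*

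1. *$c\mu\log r/r$ for the anisotropic total variation;*
2. *$c\mu(\log r)^{-3/2}$ for the isotropic total variation;*
3. *$c\mu(\log r)^{-1/2}$ for a suitable admissible $\varphi$, which depends on $r$ but not on the algorithm.*

By scaling we may take $\mu=1$. In each case we construct $w,f,y$, supported within distance $O(r)$ of the origin, such that $\|w\|_\infty\le1$ and

$$w_p=(\operatorname{div}f)_p\ \text{ for }|p|\le r,\qquad y\in\partial\varphi(0),\qquad y+f\in\partial\varphi(\nabla w).\tag{20}$$

Place the origin near the center of $\Omega$. By (3), the images $B^ty$ and $w+B^t(y+f)$ have the solutions $0$ and $w$, respectively. They agree within distance $r$ of the origin. The algorithm therefore errs by at least $|w_0|/2$ on one of them.

### 6.1 A Funnel

Proof of part 1: Let $m$ be the least integer with $m2^m>r$. Put $\ell:=2^m$ and $h:=1/(2\ell)$, so that $h\ge c\log r/r$. With $n_i:=2^{\lfloor i/\ell\rfloor}$, let $w:=h$ on the funnel

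$$\{(i,j):0\le i\le m\ell,\ 0\le j<n_i\},$$

and $w:=0$ elsewhere. The total mass in columns $0,\dots,i$ is $M_i:=h\sum_{i'\le i}n_{i'}\le n_i$.

For $0\le i<m\ell$ and $0\le j<n_i$, send the amount $\min\{1,(M_i-j)_+\}$ from $(i,j)$ to $(i+1,j)$. These amounts are nondecreasing in $i$, and their sum over $j$ is $M_i$. In column $i$, the horizontal net outflows are thus nonnegative and have total $hn_i\le\frac12$. Vertical flows of size at most $\frac12$ inside the column therefore make the net outflow equal to $h$ at each of its pixels.

The resulting flow $f$ satisfies $\|f\|_\infty\le1$ and vanishes on edges where $\nabla w\ne0$. So (20) holds with $y:=\operatorname{sign}(\nabla w)$, taken entrywise with $\operatorname{sign}0=0$. $\square$

### 6.2 A Tree of Levers

A cell whose three pixels have different values can act as a lever: it exchanges a large flow at a small value of $w$ for a smaller flow at a larger value. We arrange such cells in a binary tree.

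Proof of parts 2 and 3:

*Step 1. The tree.* The nodes are the points $a=(a_1,a_2)$ with nonnegative integer coordinates. Write $a_1+a_2+1=2^k+j$ with $0\le j<2^k$. The node $a$ has the child $a+e_1$ if $a_2\le2j$, and the child $a+e_2$ if $a_2\ge2j$. A node with two children is a *fork*. Every node has a child, and every node except the origin has exactly one parent. The origin is a fork.

The *generation* of a node is the number of forks strictly preceding it on its path from the origin. By induction on $a_1+a_2$, it equals $k+1$ if $a_2<2j$, and $k$ otherwise. A *branch* is a maximal chain of nodes of one generation $g\ge1$. It starts at a child of a fork, ends at a fork, and has fewer than $2^{g+1}$ nodes.

Choose an integer $K$, with $2\le K\le C\log r$, that exceeds the generation of every node with $|a|\le r+1$. For $0<F\le\frac13$ put

$$A_g:=\frac{F}{200K}\Big(\frac{1+1/K}2\Big)^g\quad(g\ge1),\qquad A_0:=\sqrt{FA_1}.$$

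The sequence $A_g$ is decreasing, and $F/(20\sqrt K)\le A_0\le F$.

*Step 2. The image.* If $b=a+e_1$ is a child of $a$, assign to $b$ the cells

$$5a+\{(2,-1),(3,-1),(4,-1),(4,0),(5,0)\}.$$

If $a$ is not a fork, also assign to $b$ the cell $5a+(1,0)$. If $a$ is a fork, call that cell a *lever*. For a child $a+e_2$, interchange the coordinates in these offsets.

The cells assigned to the nodes of a branch form a connected graph. In generation $g$ it has $P\le24\cdot2^g$ pixels. Different branches have disjoint sets of pixels. Indeed, the pixels assigned to $b$ lie in $5b+[-4,0]^2$, except possibly for the pixel $5a$ of a parent in the same branch.

Set $w:=A_g$ on the pixels of each branch of generation $g$. Set $w_0:=A_0$, and $w:=0$ elsewhere.

*Step 3. Flows in the branches and levers.* For the fork $a$ ending a branch with $P$ pixels and generation $g$, put $t_a:=(F+PA_g)/2$. At the origin put $t_0:=A_0/2$.

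At every fork $a$, send $t_a$ from $5a$ to each of $5a+(1,0)$ and $5a+(0,1)$. From these two pixels send $F$ to $5a+(1,-1)$ and $5a+(-1,1)$, respectively. The latter pixels belong to the two new branches.

Each branch now has inflow $F$ and outflow $F+PA_g$. A flow of size at most $F+PA_g$ on a spanning tree of its graph achieves $\operatorname{div}f=w$ at all its pixels. For $g\le K$ we have $PA_g\le F/(2K)$, and so $t_a\le F$.

*Step 4. Supplying the levers.* Each of the pixels $5a+(1,0)$ and $5a+(0,1)$ still needs an inflow $F-t_a$. Supply it from $5a+(1,1)$. Bring $2(F-t_a)$ to that pixel from infinity, along a channel defined as follows.

The channel passes through $5a+(1,1)$, $5a+(2,1)$ and $5a+(2,2)$. From any point $5a'+(2,2)$ it continues five steps in the direction $e_2$ if the parent of $a'+(1,1)$ is $a'+e_1$, and five steps in the direction $e_1$ otherwise.

A move in the direction $e_2$ uses cells whose pixels lie in $5a'+\{1,2\}\times[2,7]$. By Step 2, a branch meets this set only if $a'+(1,1)$ is a child of $a'+e_2$, which is excluded. The other direction is symmetric, and the three initial cells also meet no branch. Hence $w$ vanishes on all cells used in this step.

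A channel can arrive at $5a'+(2,2)$ from another such point in the direction $e_2$ only if $a'+e_1$ is not a child of $a'$. It can arrive in the direction $e_1$ only if $a'+e_2$ is not a child of $a'$. Since every node has a child and a fork has both, the channels are disjoint.

*Step 5. The inequalities.* We now have $w=\operatorname{div}f$ everywhere. On the cells with $|p|\le r+1$, all entries of $f$ are at most $2F$ in absolute value, so $\|f_p\|_2\le1$. Except at levers, either $f_p=0$ or $(\nabla w)_p=0$.

At a lever of a fork $a$ of generation $g<K$ we have, up to the order of the coordinates,

$$f_p=(t_a,-F),\qquad(\nabla w)_p=(-A_g,-A_{g+1}).$$

Therefore $\frac12\|f_p\|_2^2\|(\nabla w)_p\|_2\le2F^2A_g$, while

$$\langle f_p,(\nabla w)_p\rangle=FA_{g+1}-t_aA_g\ge\begin{cases}FA_g/(4K),&g\ge1,\\A_0^2/2,&g=0.\end{cases}\tag{21}$$

Finally, set $f_p:=0$ for $|p|>r+1$ and $w_p:=0$ for $|p|>r+2$. This changes neither the divergence equation for $|p|\le r$ nor the gradient on any cell that still carries flow.

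For part 3, take $F:=\frac13$, $\varphi_p(z):=|\langle f_p,z\rangle|$ and $y:=0$. Since $\langle f_p,(\nabla w)_p\rangle\ge0$ everywhere, (20) holds. We have $w_0\ge K^{-1/2}/60$.

For part 2, take $F:=1/(80K)$. Then $F\le1/(8K)$ and $A_0\ge4F^2$, so (21) gives

$$\langle f_p,(\nabla w)_p\rangle\ge\tfrac12\|f_p\|_2^2\,\|(\nabla w)_p\|_2\quad\text{for every }p.$$

Where $(\nabla w)_p\ne0$, this says exactly that $y_p:=(\nabla w)_p/\|(\nabla w)_p\|_2-f_p$ lies in the unit disc. Elsewhere put $y_p:=0$. Then (20) holds for the isotropic total variation, and $w_0\ge K^{-3/2}/1600$. $\square$

## 7 Concluding Remarks

Under (6), the convergence proved in [15] for the two ROF models holds uniformly over pixels, data and image sizes. For the isotropic model, the worst pixel error of FP²O over all images has the exact order $\mu(\log n)^{-3/2}$, and no algorithm of radius $O(n)$ improves this order. The same is true of the order $\mu(\log n)^{-1/2}$ over all admissible functions.

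Two gaps remain in the anisotropic case. We do not know whether the exponent $1/3$ in Theorem 4.2 is sharp for FP²O, or whether a proximity iteration can remove the factor $\sqrt{\log n}$ between Theorems 5.1 and 6.1. Our upper bounds use the two-dimensional difference operator and the separability of $\varphi$. They make no assertion about an arbitrary matrix $B$ or about the Gauss-Seidel variation in [15]. Standard facts on proximity operators and conjugates used above go back to Moreau [14].
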